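# Stop Reading Your Own Gradients: Progressive Unmasking Leaks Hidden Tokens Through the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive unmasking (PUMA) trains a masked diffusion model on masks chosen by the model's own confidence. A policy that sees only revealed tokens leaves the true posterior as the minimizer of the loss. PUMA, however, takes a gradient step on the hidden tokens of a sequence between consecutive unmasking decisions for that sequence. We ask whether this channel closes as the learning rate tends to zero, and show that it need not. With a well-specified convex model and unlimited fresh data, PUMA can leave the true posterior and never return. On an open set of problems, its long-run error stays bounded away from zero from every initialization. For binary tokens, we determine the worst-case error floor up to a logarithm: with $d$ parameters, length $L$, $K$ tokens revealed per step and batch size $B$, it is of order $\min\{1,dL/(KB)\}$ nats per token. Adding noise to the confidences removes the floor if the noise is much larger than the learning rate, and fails to do so if it is much smaller.

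## 1 Introduction

Masked diffusion models (MDMs) are usually trained on random masks and decoded in order of confidence. Kim et al. (2026) close this gap with PUMA. It keeps a buffer of clean sequences, reveals each one a few tokens at a time in the order the current model prefers, and takes a gradient step at every intermediate state. The method rests on **minimizer preservation**: if each choice depends only on visible tokens, the mask says nothing further about the hidden ones, and the training target is still the true posterior.

The choices also depend on the weights. From the second stage of a chain onward, those weights have been trained on the hidden tokens of that same sequence. Information can therefore pass from a hidden token to the weights, from the weights to the mask, and from the mask to the prediction of that token. One might expect this to be harmless, because the weights move only by the order of the learning rate $\eta$ during a chain. But a ranking can be changed by an arbitrarily small movement.

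> ***Does PUMA learn the true posterior when the learning rate tends to zero?***

In this work, we show that the answer is no, even for well-specified logistic models trained on fresh data.

- **The leak can be total.** In an example with three tokens and two parameters, the mask determines a hidden token at every small learning rate (Proposition 1).
- **The failure is robust.** On an open set of problems, which includes problems with no ties in confidence, training ends up biased from every initialization (Theorem 2).
- **Its worst-case size is $\widetilde\Theta(\min\{1,dL/(KB)\})$.** Neither more data nor a smaller learning rate lowers this floor (Theorem 3).
- **It can be removed without extra forward passes**, by deferring updates or by adding noise of scale $\tau\gg\eta$ to the ranking. The scale $\eta$ is the threshold (Theorem 4).

## 2 Preliminaries

**Notation.** A sample $x\sim p$ consists of a prompt from a finite set and $L$ tokens $x^i\in\{\pm1\}$. A context $z$ shows the prompt and some of the tokens. For a masked position $i$, let $\mu^i(\cdot\mid z)$ be the law of $x^i$ given that $x$ agrees with $z$. A distribution on $\{\pm1\}$ has *logit* $a\in[-\infty,\infty]$ if its mean is $\tanh a$. Its *confidence* is its larger probability, $(1+\tanh|a|)/2$.

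**Minimizer preservation.** A teacher-forced chain repeatedly selects masked positions and fills them with their values in $x$. Suppose the selection rule is fixed independently of $x$ and sees only the context and the stage. Kim et al. (2026, Propositions 1 and 2 and their proofs) show that at each stage

$$\mathbb P(z\mid x)=\alpha(z)\,\mathbf 1\{x\text{ agrees with }z\}\tag{1}$$

for some function $\alpha$. Hence the law of $x$ given $z$ is $p(\cdot\mid z)$. We call such a chain *non-leaking*.

**Model.** To exclude approximation error and nonconvexity as causes of failure, we use the logistic model

$$f_\theta^i(v\mid z)\propto\mu^i(v\mid z)\exp\big(v\langle\theta,\phi^i(z)\rangle\big).$$

Its logit is the true logit plus the *tilt* $\langle\theta,\phi^i(z)\rangle$, so $\theta=0$ is exact. Every well-specified logistic model takes this form after translating its parameter. The weights lie in a compact box $\Theta\subset\mathbb R^d$ with $0$ in its interior, on which all tilts lie in $[-1,1]$. An *instance* is a triple $(p,\phi,\Theta)$.

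The loss $\ell(\theta;x,z)$ is the mean of $-\log f^i_\theta(x^i\mid z)$ over the masked positions. Up to the factor $L$, this is the MDM loss with time equal to the masked fraction. It is convex in $\theta$. A position with model logit $a$ contributes $(x^i-\tanh a)\phi^i(z)$ to the mean that forms $-\nabla\ell$.

**PUMA training.** We study Algorithm 1 of Kim et al. with projected SGD, a fixed $K$, no fast-forwarding, and chains that start together. Let $n=L/K$. Each *episode* draws $B$ fresh samples $x_b$ and masks all their tokens. At each stage $j=0,\dots,n-1$, it does the following.

1. In each context $z_b$, select the $K$ masked positions that are most confident under the current $\theta$. Ties go to the smaller index.
2. Replace $\theta$ by $\theta-\frac\eta B\sum_b\nabla\ell(\theta;x_b,z_b)$, clipped to $\Theta$.
3. Reveal the selected positions.

**Error floor.** Let $\mathcal E(\theta,z)$ be the mean of $\mathrm{KL}(\mu^i(\cdot\mid z)\,\|\,f^i_\theta(\cdot\mid z))$ over the masked positions. With $t$ counting gradient steps, set

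$$\mathrm{Err}(\eta)=\limsup_{T\to\infty}\frac1{TB}\sum_{t<T}\sum_{b=1}^B\mathbb E\,\mathcal E(\theta_t,z_{t,b}),\qquad \mathrm{Floor}=\limsup_{\eta\to0}\mathrm{Err}(\eta).$$

The error is measured on the contexts visited in training, so a positive floor is not a lack of coverage. Our bounds on the floor hold for every initialization, and the lower bounds also hold with lower limits.

### 2.1 Prior work on training with model-chosen masks

The guarantees we know of treat the policy as independent of the sample. This is the case for Kim et al. (2026), for the alignment result of Bu et al. (2026), and for the sample complexity bounds of Sheriff (2026). We know of no earlier analysis of the bias caused by updating the policy during a chain.

Empirically, Kim and No (2026) find that PUMA can reinforce a poor decoding order. Madeira et al., as summarized by Najafgholizadeh (2026, Appendix H), report overfitting under exact trajectory alignment. In our examples every order is equally good at the true parameter, and the movement of the weights on any one sample tends to zero.

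Condition (1) is the missing-at-random condition of Rubin (1976). Labels are known to leak into inputs in other settings, including adversarial training (Kurakin et al., 2017) and boosting (Prokhorenkova et al., 2018). Greedy policies can also trap Q-learning on a decision boundary (Gopalan and Thoppe, 2022). Section 5 explains how our effect differs.

## 3 Leakage through the weights

Section 3.1 gives a small example, Section 3.2 shows that the failure survives perturbation, and Section 3.3 determines its worst-case size. All proofs are in Appendix A.

### 3.1 A three-token example

**Intuition.** A weight shared between stages can act as a one-bit register. The first gradient step writes a hidden token into it. The next ranking reads it, and the second gradient step erases it. Erasure keeps earlier samples from accumulating in the register, so the signal stays readable however small $\eta$ is.

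Take $B=K=1$ and three tokens $(o,a,y)$. Here $o=1$ always, while $a$ and $y$ are independent with logit $1/4$. Let $\theta=(u,w)\in[-\frac13,\frac13]\times[-1,1]$. The tilt of $y$ is $3u$ when nothing is revealed, $-2u$ when only $o$ is revealed, and $w$ when $o$ and $a$ are revealed. All other tilts are zero.

**Proposition 1.** *Start PUMA at the true parameter $\theta=0$, with any $0<\eta\le1/12$. In every episode, $y$ is the last token revealed if and only if $y=+1$. After $\lceil7/\eta\rceil$ episodes with $y=+1$, the weight $w$ equals $1$, and it stays there forever.*

The model learns that a token left until last must be $+1$. This is true in every training episode and false under $p$, where the probability is about $0.62$.

### 3.2 Training creates the ties that it reads

Proposition 1 uses an exact tie between $a$ and $y$, and an exact cancellation between writing and erasing. Neither is needed.

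**Theorem 2 (Informal).** *For all $B,d\ge2$, there is a nonempty open set of six-token instances whose floor is $\Omega(\min\{1,d/B\})$. In the long run, confidence-ordered sampling from nearly every checkpoint has KL error at least of the same order.*

**Intuition.** Suppose that $w$ is already biased. In our construction, the gradients caused by this bias push $u$ toward a tie from both sides. This holds $u$ within $O(\eta)$ of the tie, where a single update can decide the ranking. The resulting leak then sustains the bias in $w$. When the truth is close to a tie, random fluctuations enter this state exponentially more easily than they leave it.

### 3.3 The size of the floor

**Theorem 3 (Informal).** *The largest floor over all instances is $\min\{1,dL/(KB)\}$, up to a constant and a factor $\log(BL)$.*

**Intuition.** At each stage, the weights can send about $d$ bits to the $B$ chains in the buffer. There are $L/K$ stages, so each chain receives about $dL/(KB)$ bits. The upper bound counts the possible rankings. The lower bound makes every stage send a new weak hint about the same hidden token, and combines the hints by majority vote.

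> **(The leak in a nutshell).** In the worst case, PUMA with unlimited data has the error of estimating $dL/K$ parameters from a single minibatch.

## 4 Closing the leak

We consider two changes to the algorithm. Neither adds a forward pass.

**Deferred updates.** Sum the gradients of an episode and apply them at its end. The policy is then fixed along each chain, at the price of fewer optimizer steps.

**Noisy ranking.** Keep the updates, but add $\tau$ times a fresh standard Gumbel variable to each confidence before ranking.

**Theorem 4 (Informal).** *Deferred updates give $\mathrm{Err}(\eta)=O(\eta)$. Noisy ranking gives $\mathrm{Err}(\eta)=O(\eta+\eta^2/\tau^2)$. If $\tau=o(\eta)$, the floor of Theorem 2 remains.*

For example, $\tau=\sqrt\eta$ gives error $O(\eta)$ while the ranking noise still tends to zero. The underlying bound on the leak holds for every network, optimizer and vocabulary. It asks only that $\tau$ dominate $L$ times the change in confidence during a chain.

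## 5 Discussion

**Relation to minimizer preservation.** Our results do not contradict the propositions of Kim et al., which concern a fixed policy. They show that the streaming algorithm can violate (1), and that the violation need not shrink with $\eta$.

**Averaged dynamics miss the effect.** Under any fixed policy, the expected loss is convex and minimized at $0$. So $\|\theta\|$ cannot increase along any mixture of the corresponding gradient flows. In Proposition 1, it grows from $0$ to at least $1$ in $O(1/\eta)$ expected steps. By contrast, the traps found by Gopalan and Thoppe (2022) are limits of such mixtures.

**When the floor vanishes.** Say that a chain *meets a tie* if, at some stage, a selected position and an unselected masked position have equal confidence.

**Proposition 5.** *For every instance,*

$$\mathrm{Floor}\le9\max_{\theta\in\Theta}\ \mathbb P_{x\sim p}\big(\text{the chain with weights fixed at }\theta\text{ meets a tie}\big).$$

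Thus a large floor requires a tie shared by many samples. By Theorem 2, it is not enough to check this condition at the true parameter.

## 6 Conclusion

**Limitation.** The lower bounds are worst-case constructions for projected SGD. We have not measured the leak in transformers, and the lower bounds do not cover Adam or staggered chains. The floor is a long-run quantity. Proposition 1 reaches the wrong answer in $O(1/\eta)$ expected steps, but we claim no such time bound in Theorem 2. A logarithmic gap remains in Theorem 3.

**Broader perspective.** A forward process driven by the model includes the optimizer as one of its parts. Whether it preserves the posterior depends on what the weights have seen, in addition to what the context shows. A small amount of ranking noise is enough to control this dependence.

## A Theory

### A.1 Proof of Proposition 1

We show by induction that $|u|\le0.56\eta$ at the start of every episode. Stage 0 reveals $o$. The first two updates give

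$$u_1=u+\eta\big(y-\tanh(\tfrac14+3u)\big),\qquad u_2=u_1-\eta\big(y-\tanh(\tfrac14-2u_1)\big).$$

Since $|\frac14+3u|<0.4$, the increment $u_1-u$ has the sign of $y$ and magnitude in $[0.6\eta,1.4\eta]$. Hence $u_1$ has the sign of $y$, and $|u_1|<1/6$. In particular, it is not clipped.

Stage 1 compares $|\frac14-2u_1|$ with $\frac14$. It therefore reveals $y$ if $y=-1$, and reveals $a$ if $y=+1$.

By the mean value theorem, for some $\beta\in(0,1]$,

$$u_2=u-\eta\beta(3u+2u_1)=(1-5\eta\beta)\,u+5\eta\beta\cdot\tfrac25(u-u_1).$$

This is a convex combination of two numbers of magnitude at most $0.56\eta$. Stage 2 does not change $u$, so the induction is complete.

The weight $w$ is updated only when $y=+1$. Before clipping, each update adds $\eta(1-\tanh(\frac14+w))\ge\eta/7$. ∎

### A.2 A family of leaking instances

Theorems 2 and 3 use the same construction. Fix $B,d\ge2$, $K=1$ and $n=L\ge6$. Let $r$ be the largest odd integer at most $(n-2)/4$, and put

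$$q=n-3r-2,\qquad m=\lfloor d/2\rfloor,\qquad\nu=\frac B{m+1},\qquad\rho=\frac1{48}\min\Big\{1,\sqrt{\frac r{2+8\nu}}\Big\}.$$

Then $q\ge r\ge n/13$ and $\nu\le2B/d$. So, for an absolute constant $c>0$,

$$\rho^2\ge c\min\{1,dn/B\}.\tag{2}$$

Let $\gamma>0$ be small, and set $\delta=\gamma^2$ and $h=\eta/B$. In A.2 and A.3, constants in $O(\cdot)$ depend only on $n,B,d$. We choose $\gamma$ first and then take $h\le\delta$ sufficiently small.

**Data.** The prompt consists of a uniform key $k\in\{0,\dots,m\}$ and uniform signs $\sigma_2,\dots,\sigma_r$. Set $\sigma_1=1$ and $\sigma_0=\sigma_{r+1}=0$. In index order, the tokens are:

- a constant token $o=1$;
- $2r-1$ *fillers* followed by $r$ *flags*, each with logit $a_0$;
- two copies of a uniform sign $g$;
- $q$ copies of a uniform sign $y$.

Apart from the copying, everything is independent. We take $a_0=\rho/4$ if $r=1$, and $a_0=1$ otherwise.

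**Features.** Each key $k\ge1$ has its own weights $(u_k,w_k)\in[-\delta,\delta]\times[-\delta,\frac12]$. A leftover coordinate is unused. In a context, let $s_j=+1$ if flag $j$ is revealed and $s_j=-1$ otherwise. Let $\hat y$ be the majority of $s_1,\dots,s_r$. For key $k\ge1$, write $(u,w)=(u_k,w_k)$ and use the following tilts, where the stage $j$ is the number of revealed tokens.

| Stage | Position | Tilt | Purpose |
|---|---|---|---|
| $0\le j\le r$ | each copy of $y$ | $\frac{n-j}q(\sigma_{j+1}-\sigma_j)u$ | write and erase |
| $1\le j\le r$ | flag $j$ | $\delta\sigma_ju$ | read |
| $r<j\le2r$ | each copy of $y$ | $\hat yw$ | learn from the leak |
| $r<j\le2r$ | the two copies of $g$ | $\pm(w+\gamma s_1u)$, one sign each | hold $u$ near the tie |

All other tilts vanish, including those for key $0$. For small $\gamma$, every tilt has magnitude below $0.6$.

**Lemma 6.** *For sufficiently small $\gamma$, the following holds as $\eta\to0$. For each $k\ge1$ and every initialization, the long-run expected fraction of episodes that start with $w_k\le\rho/2$ is at most $e^{-\Omega(1/\eta)}$.*

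We first describe one episode and prove two auxiliary lemmas.

**One episode.** Stage 0 reveals $o$. At a stage $1\le j\le r$, flag $j$ is revealed if $\sigma_j$ times the current $u$ is positive. Otherwise a filler is revealed. Stages $r<j<2r$ occur only when $a_0=1$, and they reveal fillers. There are enough fillers for all these stages. Thus $s_1,\dots,s_r$ stay fixed during stages $r+1,\dots,2r$, and all copies of $g$ and $y$ are still masked there.

Fix a key $k\ge1$ and condition on the weights at the start of the episode. From now on, $(u,w)$ denotes their starting values. Let $I$ be the set of chains with key $k$, and put

$$N=|I|,\qquad U=u/h,\qquad Y_j=\sum_{b\in I}\sigma_{bj}y_b.$$

Ignore clipping for the moment. Stage $j\le r$ changes $u$ by $h(Y_{j+1}-Y_j+O(\delta))$, and $Y_0=Y_{r+1}=0$. So the value used at stage $j$ is $h(U+Y_j+O(\delta))$. For small $\gamma$, the error term is below $1/16$. Hence, for $b\in I$ and $1\le j\le r$,

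$$s_{bj}=\sigma_{bj}\operatorname{sgn}(U+Y_j)\quad\text{whenever }|U+Y_j|>1/8.\tag{3}$$

In the later stages, the label $g$ cancels between its two copies. With $\kappa=\sum_{j=r+1}^{2r}1/(n-j)$, the changes over the whole episode are

$$\Delta u=h(\gamma X+O(\delta)),\qquad\Delta w=h(Z+O(\delta)),\tag{4}$$

where

$$X=-2\kappa\tanh w\sum_{b\in I}s_{b1},\qquad Z=\kappa\sum_{b\in I}\big(q\,\hat y_by_b-(q+2)\tanh w\big).$$

Now include clipping, and suppose $w\le\rho$. For small $h$, clipping can only increase $w$. The weight $u$ can be clipped only if $|u|\ge\delta-O(h)$. In that case it keeps its sign throughout the episode, (3) still holds, and clipping only reduces $|u|$ relative to (4).

The next lemma amplifies weak hints by majority, as in the leaderboard attack of Blum and Hardt (2015).

**Lemma 7.** *Suppose the signs $s_{bj}$ satisfy (3), and are arbitrary in the cases that (3) leaves open. Then:*

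*(a) $\mathbb E\sum_{b\in I}\hat y_by_b\ge0$. If $|U|\le1/2$, this expectation is at least $4\rho\nu$.*

*(b) If $|U|\ge1/4$, then $\operatorname{sgn}(U)\,\mathbb E\sum_{b\in I}s_{b1}\ge\alpha_0$, where $\alpha_0=\mathbb E[N\mathbf 1\{Y_1=0\}]>0$.*

*Proof.* (a) Condition on $I$ and fix $b\in I$. The signs $\xi_{b'j}=\sigma_{b'j}y_{b'}$, for $b'\in I$ and $1\le j\le r$, are independent and uniform. Put $S_j=Y_j-\xi_{bj}$. By (3), $s_{bj}y_b=1$ on the event

$$1+\xi_{bj}(U+S_j)>1/8.$$

These events are independent across $j$. Each has probability $(1+\beta)/2$, where $\beta=\mathbb P(|U+S_1|<7/8)$. So $\hat y_by_b$ is at least the majority of $r$ independent signs of mean $\beta\ge0$. This proves the first claim.

Recall that $\binom{2l}l4^{-l}\ge(4l+2)^{-1/2}$ for $l\ge0$. With $r=2l+1$, the derivative in $\beta$ of the expected majority is

$$r\binom{2l}l4^{-l}(1-\beta^2)^l.$$

This is nonnegative, and it is at least $\sqrt r/3$ for $\beta\le r^{-1/2}$. The expected majority is therefore at least $\frac13\min\{1,\beta\sqrt r\}$.

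If $|U|\le1/2$ and $N$ is odd, then $\beta\ge\mathbb P(S_1=0)\ge(2N)^{-1/2}$. Given only $b\in I$, we have $N-1\sim\mathrm{Bin}(B-1,\frac1{m+1})$. This variable is even with probability at least $1/2$, since $\frac1{m+1}\le\frac12$. It is at most $4\nu$ with probability at least $3/4$. Both hold with probability at least $1/4$, so $\mathbb E[\hat y_by_b\mid b\in I]\ge4\rho$. Summing over $b$ proves (a).

(b) Suppose $U\ge1/4$; the other case is symmetric. The sum equals $N$ if $Y_1\ge0$, and it is at least $-N$ otherwise. Given $I$, the variable $Y_1$ is symmetric, which gives the bound. Finally, $\alpha_0>0$ because $\mathbb P(N=2)>0$. ∎

The drift that we obtain may be slightly negative near the truth. We handle this with an exponential test function, in the style of Hajek (1982).

**Lemma 8.** *Fix positive constants $c_1,v,x_1,C$. For every sufficiently small $\gamma$ and every $C'$, there is $\varepsilon_0>0$ such that the following holds for all small $h$. Let $(\Phi_e)$ be an adapted process in $[-C\gamma,1]$ with $|\Phi_{e+1}-\Phi_e|\le C'h$. Suppose that whenever $\Phi_e\le0.9\rho$, there is a random variable $\Xi$ such that, conditionally on the past:*

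1. *$\Phi_{e+1}\ge\Phi_e+h(\Xi-C\gamma)$ with probability at least $1-\varepsilon_0$;*
2. *$|\Xi|\le C$ and $\mathbb E\,\Xi\ge c_1\Phi_e-C\gamma$;*
3. *$\mathbb E\,\Xi^2\ge v$ if $\Phi_e\le x_1$.*

*Then $\limsup_{T\to\infty}\frac1T\sum_{e<T}\mathbb P(\Phi_e\le\rho/2)\le e^{-\Omega(1/h)}$.*

*Proof.* Put $x_0=\rho/4$ and $\lambda=\min\{1/C,c_1/C^2\}$. We may assume $x_1\le x_0/2$ and $C\gamma\le\rho/4$. Let $V$ be a bounded increasing function with

$$V'(x)=\exp\big(-\lambda(x-x_0)^2/2h\big).$$

Write $x=\Phi_e$ and $\vartheta=\lambda(x_0-x)$. Uniformly for bounded $s$, as $h\to0$,

$$V(x+hs)-V(x)=hV'(x)\Big(\int_0^se^{\vartheta s'}ds'+o(1)\Big).\tag{5}$$

In particular, every increment of $V(\Phi_e)$ has magnitude at most $C''hV'(x)$, with $C''$ independent of $h$.

Suppose $x\le0.9\rho$. Since $|\vartheta\Xi|\le1$, the integral in (5) at $s=\Xi$ is at least $\Xi+\vartheta\Xi^2/4$ if $\vartheta\ge0$. It is at least $\Xi-|\vartheta|\Xi^2$ if $\vartheta<0$. Up to $O(\gamma)$, its expectation is therefore at least

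$$\begin{cases}\lambda x_0v/8&\text{if }x\le x_1,\\ c_1x_1&\text{if }x_1<x\le x_0,\\ c_1x-\lambda C^2(x-x_0)\ge c_1x_0&\text{if }x_0<x\le0.9\rho.\end{cases}$$

Replacing $\Xi$ by $\Xi-C\gamma$ costs another $O(\gamma)$. The exceptional event in condition 1 costs $\varepsilon_0$ times a constant independent of $h$. Choose $\gamma$, then $\varepsilon_0$, then $h$ small. For some $c_2>0$, the expected increment of $V(\Phi_e)$ is then at least $c_2hV'(x)$ whenever $x\le0.9\rho$.

We have $|x-x_0|\le\rho/2$ when $x\le\rho/2$, and $x-x_0\ge0.65\rho$ when $x>0.9\rho$. Sum the expected increments and use the boundedness of $V$:

$$c_2\,e^{-\lambda(0.5\rho)^2/2h}\limsup_{T\to\infty}\frac1T\sum_{e<T}\mathbb P(\Phi_e\le\rho/2)\le C''e^{-\lambda(0.65\rho)^2/2h}.\qquad∎$$

*Proof of Lemma 6.* Fix an even $C^2$ function $\psi$ that vanishes on $[0,\frac14]$, has $0\le\psi'\le1$ on $[0,\infty)$, and has $\psi'=1$ on $[\frac12,\infty)$. At the start of each episode, define

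$$\Phi=w-\frac{Mh}\gamma\,\psi(U),\qquad M=\frac{5q\nu}{2\alpha_0}.$$

Since $|u|\le\gamma^2$, we have $0\le w-\Phi\le M\gamma$. The increments of $\Phi$ are $O(h/\gamma)$.

Suppose $\Phi\le0.9\rho$, so that $w\le\rho$. By (4), Taylor's theorem and the remarks on clipping,

$$\Delta\Phi\ge h(\Xi-O(\gamma)),\qquad\Xi=Z+2\kappa M\tanh w\cdot\psi'(U)\sum_{b\in I}s_{b1}.$$

Here $\Xi=O(1)$. We bound its mean using Lemma 7 and $q+2\le3q$.

- If $w\ge0$ and $|U|\le1/2$, the second term has nonnegative mean. Hence $\mathbb E\,\Xi\ge\kappa q\nu(4\rho-3w)\ge\kappa q\nu w$.
- If $w\ge0$ and $|U|>1/2$, then $\mathbb E\,\Xi\ge\kappa(2M\alpha_0-3q\nu)\tanh w\ge\kappa q\nu w$.
- If $-\delta\le w<0$, then $\mathbb E\,\Xi\ge-O(\delta)$.

Since $w\ge\Phi$, condition 2 of Lemma 8 holds with $c_1=\kappa q\nu$. On the event $N=1$, which has positive probability, $|\Xi|\ge\kappa q-O(|w|)$. This gives condition 3, with $x_1$ and $v$ independent of $\gamma$. Apply Lemma 8, and use $w\ge\Phi$ once more. ∎

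### A.3 Proof of Theorem 2

Let $p_\theta$ be the law obtained by drawing the prompt from $p$ and then repeatedly sampling the most confident masked position from $f_\theta$, with $\theta$ fixed.

**Theorem 2 (Formal).** *There is an absolute constant $c>0$ with the following property. For all $B,d\ge2$, with $L=6$ and $K=1$, there are a box $\Theta$ and a nonempty open set of pairs $(p,\phi)$ on which*

$$\mathrm{Floor}\ge c\min\{1,d/B\}.$$

*Moreover, from every initialization, the long-run expected fraction of steps with $\mathrm{KL}(p\,\|\,p_{\theta_t})<c\min\{1,d/B\}$ is at most $e^{-\Omega(1/\eta)}$ as $\eta\to0$.*

Almost every $p$ has no ties among its true confidences, so the open set contains such distributions.

*Proof.* Use the instance of A.2 with $n=6$, so that $r=q=1$. Perturb $p$ by at most $\varepsilon$ in total variation, and each feature vector by at most $\varepsilon$ in norm. We take $\varepsilon$ sufficiently small after choosing $\gamma$, independently of $h$. We claim that Lemma 6 still holds.

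Couple each batch with an unperturbed batch so that they agree with probability at least $1-B\varepsilon$. At contexts of positive unperturbed probability, the posteriors and gradients change by $O(\varepsilon)$. When the batches agree, stage 0 still reveals $o$, and stage 1 still reveals the filler or the flag.

All chains with key $k$ then have the same context at stage 1. In that context, the flag's logit minus the filler's logit is $\delta\tilde u(\theta)$, where $\tilde u-u$ is an affine function with coefficients $O(\varepsilon/\delta)$. For small $\varepsilon$, we have $|\tilde u-u|\le\delta/4$. Each step moves $\theta$ by $O(h)$, so the increments of $\tilde u$ and $u$ differ by $O(h\delta)$.

Consequently, (3) and (4) hold with $\tilde u$ in place of $u$ and with $U=\tilde u/h$. Whenever $u$ is clipped, $\tilde u$ has the same sign and magnitude at least $\delta/2$, so the remarks on clipping also apply. We now have $0\le w-\Phi\le2M\gamma$.

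Define $\Xi$ from the unperturbed batch, using any signs that satisfy (3) when the coupling fails. That failure is the exceptional event allowed in Lemma 8. The proof of Lemma 6 now applies, which establishes the claim.

By a union bound over keys, outside an $e^{-\Omega(1/\eta)}$ fraction of steps we have $w_k\ge\rho/2-O(\eta)$ for all $k\ge1$. A fresh sample has a nonzero key with probability at least $1/2-O(\varepsilon)$. At stage 2, the token $y$ and the two copies of $g$ have true logits $O(\varepsilon)$, while their model logits have magnitude at least $\rho/3$. Each has KL error at least an absolute constant times $\rho^2$. With (2), this bounds the floor.

For the sampler, the chain rule writes $\mathrm{KL}(p\,\|\,p_\theta)$ as the expected sum of KL errors at the positions selected along the teacher-forced chain with $\theta$ fixed. At stage 2, the remaining filler or flag has logit $\rho/4+O(\varepsilon)<\rho/3$. So the sampler selects $y$ or a copy of $g$, and incurs the same error. ∎

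### A.4 Proof of Theorem 3

**Theorem 3 (Formal).** *Let $B,d\ge2$, and let $n=L/K\ge6$ be an integer. For an absolute constant $c>0$,*

$$c\min\Big\{1,\frac{dn}B\Big\}\ \le\ \sup_{\text{instances}}\mathrm{Floor}\ \le\ \min\Big\{\frac12,\ \frac{64\,dn\log(3BL^2)}B\Big\}.$$

*Proof of the lower bound.* For $K=1$, use the instance of A.2. At least half the samples have a nonzero key. Stages $r+1,\dots,2r$ make up at least $1/13$ of all stages. At those stages, copies of $y$ make up at least $1/13$ of the masked positions, and each has KL error $\log\cosh w_k$. Lemma 6 gives

$$\mathrm{Floor}\ge\tfrac1{338}\log\cosh(\rho/2),$$

and (2) gives the claim.

For general $K$, replace each position by $K$ consecutive equal tokens with equal features. Each selection reveals a whole block and the mean loss is unchanged, so the dynamics and the error are the same. ∎

For the upper bound, and for the rest of the appendix, constants in $O(\cdot)$ may depend on the instance. Define

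$$D_\theta(x,z)=\ell(\theta;x,z)-\ell(0;x,z),\qquad F_\theta(x,z)=\mathcal E(\theta,z)-2D_\theta(x,z).$$

**Lemma 9.** *(a) We have $0\le\mathcal E\le1/2$ and $|F_\theta|\le9/2$. For a non-leaking chain and a fixed $\theta$,*

$$\mathbb E\big[F_\theta+F_\theta^2/16\big]\le0.\tag{6}$$

*(b) Consider any selection rule. Suppose that for every $\theta$, an episode started at $\theta$ has $\mathbb E\frac1B\sum_bF_\theta(x_b,z_b)\le\beta$ at each stage. Then $\mathrm{Err}(\eta)\le\beta+O(\eta)$.*

*Proof.* (a) Fix $z$ and let $x\sim p(\cdot\mid z)$. A position with tilt $a$ has excess loss $D^i=-ax^i+\log\mathbb Ee^{ax^i}$. Thus $|D^i|\le2$, and Hoeffding's lemma gives $\mathbb ED^i\le1/2$. These imply the first two bounds.

We have $\mathbb Ee^{-D^i}=1$, and $e^{-s}-1+s\ge s^2/4$ for $|s|\le2$. Hence $\mathbb E(D^i)^2\le4\,\mathbb ED^i$. Averaging over positions and applying Jensen's inequality gives $\mathbb ED_\theta=\mathcal E$ and $\mathbb ED_\theta^2\le4\mathcal E$. Therefore $\mathbb EF_\theta=-\mathcal E$ and $\mathbb EF_\theta^2\le16\mathcal E$. Averaging over $z$ proves (6).

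(b) For any sequence of convex losses $\ell_t$, projected gradient descent satisfies (Zinkevich, 2003)

$$\sum_{t<T}\big(\ell_t(\theta_t)-\ell_t(0)\big)\le\frac{\|\theta_0\|^2}{2\eta}+\frac\eta2\sum_{t<T}\|\nabla\ell_t(\theta_t)\|^2.$$

So the long-run average of $D_{\theta_t}$ is at most $O(\eta)$ on every sample path. Replacing $\theta_t$ by the weights at the start of its episode changes $F$ by $O(\eta)$. Now use $\mathcal E=F+2D$. ∎

*Proof of the upper bound.* Fix the starting weights $\theta$ and a stage $j$. Any fixed sequence of $j$ weight vectors defines a non-leaking map $\pi$ from a sample to its context at stage $j$. The actual contexts are $\pi(x_b)$ for one such $\pi$, which depends on the batch.

We first count the tuples $(\pi(x_b))_{b\le B}$ for a fixed batch. Given the current contexts, the next selections are determined by the signs of the pairwise sums and differences of the finite logits within each context. These are at most $BL^2$ affine functions of the weights. A family of $H$ affine functions on $\mathbb R^d$ has at most $\sum_{l\le d}2^l\binom Hl\le(2H+1)^d$ sign patterns, counting zeros. So the number of tuples is at most $\mathcal N=(3BL^2)^{dn}$.

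We use offset symmetrization (Liang et al., 2015). Write $F_\pi(x)=F_\theta(x,\pi(x))$ and $G_\pi=F_\pi+F_\pi^2/32$. By (6), $\mathbb E[G_\pi+F_\pi^2/32]\le0$. Let $(x'_b)$ be an independent batch, and let $\omega_b$ be independent uniform signs. Then

$$\begin{aligned}\mathbb E\max_\pi\sum_bF_\pi(x_b)&\le\mathbb E\max_\pi\sum_b\Big(G_\pi(x_b)-G_\pi(x'_b)-\frac{F_\pi(x_b)^2+F_\pi(x'_b)^2}{32}\Big)\\&\le2\,\mathbb E\max_\pi\sum_b\Big(\omega_bG_\pi(x_b)-\frac{F_\pi(x_b)^2}{32}\Big).\end{aligned}$$

Call the last sum $W_\pi$, and condition on the batch. Since $G_\pi^2\le2F_\pi^2$ and $\cosh s\le e^{s^2/2}$, we have $\mathbb E_\omega e^{W_\pi/32}\le1$. There are at most $\mathcal N$ distinct variables $W_\pi$, so $\mathbb E_\omega\max_\pi W_\pi\le32\log\mathcal N$.

Lemma 9(b) now applies with $\beta=64\log(\mathcal N)/B$. The bound $1/2$ follows from Lemma 9(a). ∎

### A.5 Proofs of Theorem 4 and Proposition 5

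**Theorem 4 (Formal).**

*(a) With deferred updates, every instance has $\mathrm{Err}(\eta)=O(\eta)$.*

*(b) Use noisy ranking with any network, optimizer and finite vocabulary. Suppose that during an episode, no confidence at any context moves more than $\Delta$ from its starting value. Put $\zeta=2L\Delta/\tau$. Then, given the state at the start of the episode and the context $z_b$ at any stage, the law of $x_b$ is within a factor $e^{\pm2\zeta}$ of $p(\cdot\mid z_b)$.*

*(c) With noisy ranking, every instance has $\mathrm{Err}(\eta)=O(\eta+\eta^2/\tau^2)$.*

*(d) If $\tau=o(\eta)$, Theorem 2 also holds for training with noisy ranking.*

*Proof.* (a) The chains are non-leaking, so (6) gives $\beta=0$. The proof of Lemma 9(b) applies, with the regret bound used on the summed loss of each episode.

(b) This is the argument for the exponential mechanism (McSherry and Talwar, 2007), used as in adaptive data analysis (Dwork et al., 2015). Gumbel top-$K$ selection samples without replacement, with weights $\exp(\text{confidence}/\tau)$ (Kool et al., 2019). The probability of each draw is within a factor $e^{\pm2\Delta/\tau}$ of its value under the starting weights.

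This holds for every possible value of the current weights, so it also holds conditionally on $x_b$ and that chain's own history. There are at most $L$ draws. Hence the law of $(x_b,z_b)$ is within a factor $e^{\pm\zeta}$ of its law $\mathbb P_0$ under noisy ranking with the starting weights held fixed. That chain is non-leaking, and Bayes' rule gives the claim.

(c) Here $\Delta=O(\eta)$. If $\zeta\le1$, the density with respect to $\mathbb P_0$ is within $2\zeta$ of $1$. By (6),

$$\mathbb EF_\theta\le\mathbb E_0\big[F_\theta+2\zeta|F_\theta|\big]\le\mathbb E_0\big[F_\theta+F_\theta^2/16\big]+16\zeta^2\le16\zeta^2.$$

The same bound is trivial if $\zeta>1$. Apply Lemma 9(b).

(d) In A.3, every comparison needed for (3) has a confidence gap of at least a constant times $\delta h$. The other comparisons needed at stages 0 and 1 have gaps bounded below independently of $h$. Noise of scale $o(\eta)$ changes one of these comparisons with probability $o(1)$ per episode. Include this in the exceptional event of Lemma 8. Lemma 7 already allows arbitrary outcomes for the remaining comparisons between filler and flag. ∎

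*Proof of Proposition 5.* Consider an episode started at $\theta$. Confidences move by $O(\eta)$ during the episode. So the actual chain on $x_b$ equals the chain with weights fixed at $\theta$, unless the latter has a gap of $O(\eta)$ between a selected and an unselected position. Let $P_\eta(\theta)$ be the probability of such a near tie. Lemma 9(a) gives $\mathbb EF_\theta\le9P_\eta(\theta)$.

Take any $\eta_l\to0$ and $\theta_l\in\Theta$, and pass to a subsequence with $\theta_l\to\theta$. Suppose the chain of $\theta$ on $x$ meets no tie. Then for large $l$, the chain of $\theta_l$ on $x$ is the same, and its gaps are bounded away from zero. There are finitely many samples $x$, so $\limsup_lP_{\eta_l}(\theta_l)$ is at most the probability of a tie at $\theta$. Hence $\limsup_{\eta\to0}\sup_\theta P_\eta(\theta)$ is at most the maximum in the statement, and Lemma 9(b) completes the proof. ∎
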